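\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks[4]
\newcommand{\tr}{^{\sf T}}
\newcommand{\FF}{\mathcal{F}_{\mu,L}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{The exact worst-case rate of the gradient method with the Polyak stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The exact worst-case rate with the Polyak stepsize}
\institute{}
\maketitle

\begin{abstract}
We determine the exact worst-case linear rate of the gradient method with the Polyak stepsize $2\gamma(f(x_k)-f_*)/\|\nabla f(x_k)\|^2$ on $L$-smooth and $\mu$-strongly convex functions, for all $\gamma\in(0,1]$ and all $0<\mu<L$. Matching bounds were previously available only for $\gamma=1$. The rate equals $(L-\mu)^2/(L+\mu)^2$, which is that of the best constant stepsize, if and only if $2\mu L/(L^2+\mu^2)\le\gamma\le1$. In particular, Polyak's original choice $\gamma=1/2$ has this rate precisely when $L/\mu\ge2+\sqrt3$. The proofs are analytic and use two nonlinear Lyapunov functions. We also obtain the exact rate on an interval of parameters $\gamma>1$, the sharp convergence threshold $\gamma<1+\sqrt{\mu/L}$, and the exact contraction factor of a single step. The last result corrects a bound of Huang and Qi for small condition numbers.
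\keywords{Gradient methods \and Polyak stepsize \and Worst-case complexity \and Lyapunov functions}
\subclass{90C25 \and 90C30 \and 90C60}
\end{abstract}

\section{Introduction}\label{intro}
Consider the problem
\begin{equation*}
\min_{x\in\mathbb{R}^n}~f(x),
\end{equation*}
where $f$ belongs to the class $\FF$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient and $0<\mu<L$. Let $x_*$ be the minimizer and $f_*=f(x_*)$. With $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, the gradient method with the Polyak stepsize \cite{polyak69,polyak87} reads
\begin{equation}\label{method}
x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=2\gamma\frac{f_k-f_*}{\|g_k\|^2},
\end{equation}
where $\gamma>0$ is fixed. If an iterate equals $x_*$, all later iterates are taken to be $x_*$. Polyak's original rule is $\gamma=\frac12$. The method needs neither $\mu$ nor $L$. A natural benchmark for it is the best constant stepsize $2/(L+\mu)$, which needs both and reduces $\|x_k-x_*\|^2$ by the factor $\rho^2$ per step. Here and below,
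\begin{equation*}
\kappa=\frac L\mu,\qquad \rho=\frac{L-\mu}{L+\mu},\qquad \sigma=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.
\end{equation*}

Hazan and Kakade \cite{hazan} proved an $O(\kappa\log(1/\epsilon))$ complexity bound for $\gamma=\frac12$. The performance estimation approach \cite{drori,taylor} then gave sharp constants. With its help, de Klerk, Glineur and Taylor \cite{deklerk} obtained the factor $\rho^2$ for exact line search, and Barr\'e, Taylor and d'Aspremont \cite{barre} obtained the same factor for \eqref{method} with $\gamma=1$. Huang and Qi \cite{huang} revisited both results analytically. Their Theorem 3 states that, for $\gamma\in(0,1]$,
\begin{equation}\label{hq}
\|x_{k+1}-x_*\|^2\le H(\gamma)\|x_k-x_*\|^2,\qquad H(\gamma)=1-\gamma(2-\gamma)(1-\rho^2).
\end{equation}
They also gave a quadratic on which one step attains this factor. In the other direction, He, Gao, Jiang, Udell and Zhang \cite[Theorem 3.1]{he} found, for $|1-\gamma|<\rho$, a quadratic on which every step has the factor $\rho^2$.

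These bounds agree only at $\gamma=1$. For $\gamma=\frac12$ and large $\kappa$ they are about $1-3/\kappa$ and $1-4/\kappa$. For $\gamma$ of order $1/\kappa$ they leave the complexity undetermined between the orders $\kappa$ and $\kappa^2$. The gap cannot be closed by a better estimate of the distance after one step. It was remarked in \cite[Appendix C.6]{barre} that refined Lyapunov functions can improve the rate for $\gamma=\frac12$, but we know of no determination of the rate on $\FF$ for any $\gamma<1$.

In this paper we close the gap. Our main result, Theorem \ref{thmain}, shows that $f_k-f_*\le\kappa R(\gamma)^k(f_0-f_*)$ on $\FF$, and that a single function of two variables satisfies $f_k-f_*=R(\gamma)^k(f_0-f_*)$ for all $k$, where
\begin{equation}\label{defR}
R(\gamma)=\begin{cases}
\max\{r_1^2,r_2^2\}, & 0<\gamma<\gamma_0,\\
\rho^2, & \gamma_0\le\gamma\le1,\\
H(\gamma), & 1<\gamma\le\gamma_1.
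\end{cases}
\end{equation}
The breakpoints are
\begin{equation*}
\gamma_0=\frac{1-\rho^2}{1+\rho^2}=\frac{2\mu L}{L^2+\mu^2},\qquad
\gamma_1=\frac{2(\sigma+\rho^2)}{\sigma^2+2\sigma+\rho^2},
\end{equation*}
the number $r_1$ is the positive root of
\begin{equation}\label{defchi}
\chi(r)=r^2+\gamma(1+\sigma)r+\gamma(1-\sigma)-1,
\end{equation}
and
\begin{equation}\label{defr2}
r_2^2=1-\gamma\left(\frac{\sqrt{\kappa(2\kappa-\gamma)}+\sqrt{2-\gamma\kappa}}{\kappa+1}\right)^2.
\end{equation}
Thus $\gamma$ can be lowered from $1$ to about $2/\kappa$ with no loss in the worst-case rate. For large $\kappa$, the coefficient of $\log(1/\epsilon)$ in the complexity bound given by \eqref{hq} drops by a quarter at $\gamma=\frac12$, and from order $\kappa^2$ to order $\kappa$ at $\gamma=\gamma_0$. We also find the exact factor of one step. It shows that \eqref{hq} is correct for $\kappa\ge4$ but can fail for smaller $\kappa$. None of our proofs uses \eqref{hq}.

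Section \ref{sec2} constructs the worst-case functions. Section \ref{sec3} proves the matching upper bounds and the main theorem. Section \ref{sec4} describes what remains open.

\section{Convergence analysis for self-similar trajectories}\label{sec2}
From now on we normalize $x_*=0$ and $f_*=0$, and write $M=L-\mu$ and $\ve=1-\gamma$. With a stepsize $\alpha$ we associate
\begin{equation*}
a=1-\mu\alpha,\qquad b=1-L\alpha,\qquad \tau=a+b=2-(L+\mu)\alpha,
\end{equation*}
so that $a-b=M\alpha=\rho(2-\tau)$. We will use the elementary relations
\begin{equation}\label{elem}
0<\sigma<\rho<1,\qquad 1-\rho\sigma=\sqrt{1-\rho^2}=\frac{2\sqrt{\mu L}}{L+\mu},\qquad \frac ML=\frac{4\sigma}{(1+\sigma)^2}.
\end{equation}

The interpolation theorem of Taylor, Hendrickx and Glineur \cite[Theorem 4]{taylor} says the following. Given finitely many triples $(x_i,g_i,f_i)$, there is an $f\in\FF$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ if and only if, for all $i,j$,
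\begin{align}\label{interp}
f_i-f_j-g_j\tr(x_i-x_j)&-\frac\mu2\|x_i-x_j\|^2\nonumber\\
&-\frac1{2M}\|g_i-g_j-\mu(x_i-x_j)\|^2\ge0.
\end{align}
This remains true for a countable family containing $(x_*,g_*,f_*)=(0,0,0)$. Indeed, interpolants of increasing finite subfamilies have $L$-Lipschitz gradients vanishing at the origin. By the Arzel\`a--Ascoli theorem a subsequence converges locally uniformly together with its gradients, and the limit is an interpolant in $\FF$.

It is convenient to rewrite \eqref{interp} in the variables
\begin{align*}
p_i&=\frac{Lx_i-g_i}{M}, & s_i&=\frac{L\|x_i\|^2-2f_i}{M}-\|p_i\|^2,\\
q_i&=\frac{g_i-\mu x_i}{M}, & t_i&=\frac{2f_i-\mu\|x_i\|^2}{M}-\|q_i\|^2.
\end{align*}
This amounts to the reduction to convex interpolation made in \cite{taylor}. We have
\begin{equation}\label{pq}
\begin{gathered}
x_i=p_i+q_i,\qquad g_i=\mu p_i+Lq_i,\\
s_i+t_i=2p_i\tr q_i,\qquad M(s_i-t_i)=2(g_i\tr x_i-2f_i).
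\end{gathered}
\end{equation}
The left side of \eqref{interp}, multiplied by $2/M$, equals
\begin{equation*}
t_i+\|q_i\|^2-t_j-\|q_j\|^2-2q_j\tr(x_i-x_j)-\|q_i-q_j\|^2=t_i+s_j-2p_i\tr q_j.
\end{equation*}
Hence \eqref{interp}, including the pairs that involve the minimizer, is equivalent to
\begin{equation}\label{interp2}
s_i\ge0,\qquad t_i\ge0,\qquad 2p_i\tr q_j\le t_i+s_j\qquad\text{for all }i,j.
\end{equation}

\begin{definition}
A number $R>0$ is \emph{attainable} for $\gamma$ if there are $f\in\FF$ on $\mathbb{R}^2$ and $x_0\ne0$ such that the iterates \eqref{method} satisfy $\|x_k\|^2=R^k\|x_0\|^2$ and $f_k=R^kf_0$ for all $k\ge0$.
\end{definition}

An example extends to any higher dimension by adding $\frac\mu2\|\cdot\|^2$ in the new variables. To find examples, we prescribe a trajectory and then interpolate it. This strategy was used for cycles by Goujaud, Dieuleveut and Taylor \cite{goujaud}, and for self-similar trajectories of Nesterov's method by Pokutta and Stellato \cite{pokutta}. As in \cite{he}, we arrange for the Polyak stepsize to stay constant.

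\begin{lemma}\label{lemzig}
Let $\alpha>0$, $r\in(0,1)$ and $(u,v)\ne(0,0)$, and put
\begin{equation*}
A=(a-r)(r-b)u^2,\qquad B=-(a+r)(r+b)v^2.
\end{equation*}
Then $r^2$ is attainable for $\gamma$ provided that
\begin{gather}
A+B\ge0,\qquad (1-r)^2A+(1+r)^2B\ge0,\label{zig1}\\
(1-r)^2u^2+(1+r)^2v^2=\gamma\left[(1-r)u^2+(1+r)v^2\right].\label{zig2}
\end{gather}
\end{lemma}
\begin{proof}
Set $x_k=(r^ku,(-r)^kv)\tr$, $g_k=(x_k-x_{k+1})/\alpha$ and $f_k=\frac12g_k\tr x_k$. Then $f_k=r^{2k}f_0$, and \eqref{zig2} says that $2\gamma f_k/\|g_k\|^2=\alpha$. It remains to check \eqref{interp2}. From $M\alpha p_k=x_{k+1}-bx_k$ and $M\alpha q_k=ax_k-x_{k+1}$ we get
\begin{equation*}
(M\alpha)^2p_i\tr q_j=r^{i+j}\left(A+(-1)^{i+j}B\right).
\end{equation*}
By \eqref{pq}, $s_k=t_k=p_k\tr q_k\ge0$. With $l=|i-j|$, the last condition in \eqref{interp2} becomes
\begin{equation*}
2\left(A+(-1)^lB\right)\le(r^l+r^{-l})(A+B).
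\end{equation*}
For even $l$ it follows from $A+B\ge0$. For odd $l$ it suffices to consider $l=1$, where it is the second inequality in \eqref{zig1}. \qed
\end{proof}

We next record the properties of $r_1$ and $r_2$. For $\gamma\in(0,1]$, the polynomial \eqref{defchi} can be written as
\begin{equation*}
\chi(r)=(1+r)(r-\ve)-\gamma\sigma(1-r).
\end{equation*}
It increases on $[0,\infty)$ and $\chi(\ve)<0<\chi(1)$, so $\ve<r_1<1$.

\begin{lemma}\label{lemphi}
Let $0<\gamma<\gamma_0$. On the set of $\alpha$ with $\tau+\gamma>0$, the function
\begin{equation*}
\phi(\alpha)=\frac{\ve\tau-\gamma ab}{\tau+\gamma}
\end{equation*}
has maximum value $r_2^2$, and $r_2^2>\rho^2$. At the maximizer, $\alpha>0$ and $|b|<r_2<a<1$.
\end{lemma}
\begin{proof}
Note that $\gamma\kappa<\gamma_0\kappa<2$. With $m=\tau+\gamma$ we have
\begin{equation*}
\phi(\alpha)=1-\frac{\gamma(1+a)(1+b)}{m}
=1-\gamma\,\frac{(2\kappa-\gamma+m)(2-\gamma\kappa+\kappa m)}{(\kappa+1)^2m}.
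\end{equation*}
By the arithmetic--geometric mean inequality, the maximum over $m>0$ is \eqref{defr2}, and it is reached only at $m^2=(2-\gamma/\kappa)(2-\gamma\kappa)$. There $m^2-\gamma^2=4(1-\gamma/\gamma_0)>0$, so $\tau>0$. Since $\phi=\rho^2$ when $\tau=0$, we get $r_2^2>\rho^2$.

The maximizing $m$ is the geometric mean of its values at $\alpha=\gamma/L$ and $\alpha=\gamma/\mu$. Thus $\gamma/L<\alpha<\gamma/\mu$, which gives $b<\ve<a<1$. Together with $\tau>0$ this yields $|b|<a$. Finally, $z^2+ab=z\tau$ for $z\in\{a,b\}$, and so
\begin{equation*}
(\tau+\gamma)\left(z^2-\phi(\alpha)\right)=\tau(1+z)(z-\ve),\qquad z\in\{a,b\}.
\end{equation*}
It follows that $b^2<r_2^2<a^2$. \qed
\end{proof}

The following theorem contains all the lower bounds. Part (iii) is due to He et al.\ \cite{he} and is included for completeness.

\begin{theorem}\label{thlower}
The following numbers are attainable:

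(i) $r_1^2$, for $0<\gamma\le1$;

(ii) $r_2^2$, for $0<\gamma<\gamma_0$;

(iii) $\rho^2$, for $\gamma_0\le\gamma\le1$;

(iv) $H(\gamma)$, for $1<\gamma<2$.
\end{theorem}
\begin{proof}
(i) Let $r=r_1$ and $\eta=\sqrt{\mu L}$. Define an even function on $\mathbb{R}$ by $f(0)=f'(0)=0$ and
\begin{equation*}
f'(x)=\max\left\{\eta r^{j+1}+\mu(x-r^{j+1}),\ \eta r^j+L(x-r^j)\right\}
\end{equation*}
for $x\in[r^{j+1},r^j]$ and $j\in\mathbb{Z}$. The derivative is continuous with slopes $\mu$ and $L$, so $f\in\FF$. Also $f'(r^j)=\eta r^j$ and $f(rx)=r^2f(x)$. On $[r,1]$, the graph of $f'$ lies below the line $x\mapsto\eta x$, and the triangle between them has area
\begin{equation*}
\frac{(1-r)^2(L-\eta)(\eta-\mu)}{2M}=\frac{\eta\sigma(1-r)^2}{2}.
\end{equation*}
Therefore $2(1-r^2)f(1)=2\int_r^1f'(x)\,dx=\eta(1-r^2)-\eta\sigma(1-r)^2$. Starting from $x_0=1$, we obtain
\begin{equation*}
x_1=1-\frac{2\gamma f(1)}{f'(1)}=\ve+\gamma\sigma\frac{1-r}{1+r}=r,
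\end{equation*}
because $\chi(r)=0$. By scaling, $x_k=r^k$ and $f_k=r^{2k}f_0$ for all $k$.

(ii) Apply Lemma \ref{lemzig} with the maximizer $\alpha$ of Lemma \ref{lemphi}, $r=r_2$, and
\begin{equation*}
u^2=\frac{(a+r)(r+b)}{(1-r)^2}>0,\qquad v^2=\frac{(a-r)(r-b)}{(1+r)^2}>0.
\end{equation*}
Then $(1-r)^2A=-(1+r)^2B>0$, which gives \eqref{zig1}. Condition \eqref{zig2} reads
\begin{equation*}
2r\tau=\frac{2r\gamma(\tau+r^2+ab)}{1-r^2},
\end{equation*}
and this is the equation $r^2=\phi(\alpha)$.

(iii) Take $\alpha=2/(L+\mu)$ and $r=\rho$, so that $A=B=0$. Since $1-\rho<\gamma_0\le\gamma<1+\rho$, equation \eqref{zig2} has a nonzero solution $(u,v)$.

(iv) Here $-1<\ve<0$. Take $\alpha=2\gamma/(L+\mu)$ and $r^2=H(\gamma)=\rho^2+\ve^2(1-\rho^2)$. Then $a=\ve+\gamma\rho$, $b=\ve-\gamma\rho$ and
\begin{equation*}
r^2-a^2=-2\ve\gamma\rho(1-\rho)>0,\qquad b^2-r^2=-2\ve\gamma\rho(1+\rho)>0.
\end{equation*}
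Hence $b<-r<a<r$, and we may set $u^2=-(a+r)(r+b)$ and $v^2=(r-a)(r-b)$. This gives $B=-A=u^2v^2$, so \eqref{zig1} holds. Moreover, $u^2+v^2=-4r\ve$ and $v^2-u^2=2(r^2+ab)=4\ve(\ve+\gamma\rho^2)$. Consequently,
\begin{equation*}
S:=(1-r)u^2+(1+r)v^2=-4r\ve\gamma(1-\rho^2).
\end{equation*}
The left side of \eqref{zig2} equals $2S-(1-r^2)(u^2+v^2)=2S-(2-\gamma)S=\gamma S$, as required. \qed
\end{proof}

\section{Exact worst-case complexity for smooth strongly convex functions}\label{sec3}
We now show that no function in $\FF$ has a slower rate than these examples. Fix $f\in\FF$ and an iterate $x_k\ne0$. We drop the index $k$, write a subscript $+$ for the index $k+1$, and put $F=2f_k$ and $G=\|g_k\|^2$. The stepsize rule is then $\alpha G=\gamma F$. Define
\begin{equation*}
X=\mu\|p\|^2+Lt\ge0,\qquad Y=L\|q\|^2+\mu s\ge0.
\end{equation*}
The definitions of $s,t$ and \eqref{pq} give
\begin{equation}\label{XY}
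F=X+Y,\qquad G=\mu X+LY,\qquad x_+=ap+bq.
\end{equation}
In particular, $\mu F\le G\le LF$. Hence $\gamma/L\le\alpha\le\gamma/\mu$ and $b\le\ve\le a<1$.

The next lemma collects the estimates for one step. The quantity $D$ in part (iii) appears in \cite{barre} for $\gamma=1$, and in the first case of the proof of \cite[Theorem 3]{huang} for general $\gamma$.

\begin{lemma}\label{lemstep}
Let $\gamma\in(0,1]$.

(i) We have
\begin{equation}\label{stepA}
F_+\le(\ve-\gamma b)F-\frac1M\|g_+-bg\|^2.
\end{equation}

(ii) If $b\le0$, then
\begin{align}
\tau F_++\alpha G_+&\le(\ve\tau-\gamma ab)F,\label{stepB}\\
F_+&\le(\ve\tau-ab)F.\label{stepF}
\end{align}

(iii) We have $\|x_+\|^2\le\max\{b,D\}\|x\|^2$, where
\begin{equation*}
D=1-\frac{(2-\gamma)\mu L\alpha^2}{(L+\mu)\alpha-\gamma}\ge0.
\end{equation*}
\end{lemma}
\begin{proof}
(i) Inequality \eqref{interp} with $(i,j)=(k,k+1)$ is
\begin{equation*}
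F-F_+\ge2\alpha g_+\tr g+\alpha(1-a)G+\frac1M\|g_+-ag\|^2.
\end{equation*}
Substituting $\|g_+-ag\|^2=\|g_+-bg\|^2-2M\alpha g_+\tr g+M\alpha\tau G$ and $\alpha G=\gamma F$ gives \eqref{stepA}.

(ii) Inequality \eqref{interp} with $(i,j)=(k+1,k)$ is
\begin{equation*}
F_+\ge(\ve-\gamma a)F+\frac1M\|g_+-ag\|^2.
\end{equation*}
Multiply it by $b\le0$, multiply \eqref{stepA} by $a\ge0$, and add. Since
\begin{equation*}
a\|g_+-bg\|^2-b\|g_+-ag\|^2=M\alpha(G_+-abG),
\end{equation*}
the result is \eqref{stepB}.

For \eqref{stepF}, we use $\|p_+\|^2\ge2ap\tr p_+-a^2\|p\|^2$ and $s_+\ge as_+\ge a(2p\tr q_+-t)$, where the latter follows from \eqref{interp2} and $0\le a\le1$. Their sum is
\begin{equation*}
\|p_+\|^2+s_+\ge2ap\tr x_+-a^2\|p\|^2-at=a^2\|p\|^2+ab(s+t)-at.
\end{equation*}
We also have
\begin{equation}\label{xplus}
\|x_+\|^2=a^2\|p\|^2+b^2\|q\|^2+ab(s+t).
\end{equation}
Using $F_+=L\|x_+\|^2-M(\|p_+\|^2+s_+)$, $\mu b+M=La$ and $ab\le0$, we find
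\begin{equation*}
F_+\le a^2X+b^2L\|q\|^2+ab\mu s\le a^2X+b^2Y.
\end{equation*}
By \eqref{XY}, $aX+bY=F-\alpha G=\ve F$. Hence
\begin{equation*}
a^2X+b^2Y=\tau(aX+bY)-ab(X+Y)=(\ve\tau-ab)F.
\end{equation*}

(iii) Let $Z=X/\mu+Y/L>0$. By \eqref{XY}, $\mu L\alpha Z=((L+\mu)\alpha-\gamma)F$ and
\begin{equation*}
\frac{a^2X}{\mu}+\frac{b^2Y}{L}=Z-(2-\gamma)\alpha F=DZ.
\end{equation*}
Thus $D\ge0$. Using this identity and \eqref{xplus}, and comparing the coefficients of $\|p\|^2$, $\|q\|^2$, $s$ and $t$, we obtain for every real $d$
\begin{equation*}
\|x_+\|^2-d\|x\|^2=(D-d)Z+\frac M\mu(d-a)t+\frac ML(b-d)s.
\end{equation*}
The inequality $D\le a$ is equivalent to $\ve L\alpha+\gamma-\mu\alpha\ge0$, which holds. So all three terms on the right are nonpositive for $d=\max\{b,D\}$. \qed
\end{proof}

We shall compare these estimates with $\rho^2$. From $4ab=\tau^2-\rho^2(2-\tau)^2$ we get $-ab\le\rho^2(1-\tau)$. Put
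\begin{equation*}
c_1=\ve-\rho^2,\qquad c_2=\gamma\rho^2-c_1=(1+\rho^2)(\gamma-\gamma_0).
\end{equation*}
For $b\le0$, inequalities \eqref{stepF} and \eqref{stepB} then imply
\begin{align}
F_+-\rho^2F&\le c_1\tau F,\label{linF}\\
\tau(F_+-\rho^2F)+\alpha(G_+-\rho^2G)&\le-c_2\tau F.\label{linB}
\end{align}
The sign of $c_1$ decides which Lyapunov function is needed.

\subsection{The Polyak stepsize with $1-\rho^2\le\gamma\le1$}
In this range, a step longer than $2/(L+\mu)$ reduces the squared distance at least by the factor $\rho^2$, and a shorter step does so for the function value. A weighted geometric mean of the two quantities contracts at every step.

\begin{theorem}\label{thlarge}
Let $f\in\FF$ and $1-\rho^2\le\gamma\le1$. Put
\begin{equation*}
\theta=\frac{(1-\gamma)(1-\rho^2)}{\rho^2-(1-\gamma)^2}\in[0,1],\qquad
V_k=\|x_k-x_*\|^{2(1-\theta)}(f_k-f_*)^\theta.
\end{equation*}
Then the iterates \eqref{method} satisfy $V_{k+1}\le\rho^2V_k$. Consequently,
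\begin{equation}\label{large}
\begin{aligned}
\|x_k-x_*\|^2&\le\kappa^\theta\rho^{2k}\|x_0-x_*\|^2,\\
f_k-f_*&\le\kappa^{1-\theta}\rho^{2k}(f_0-f_*).
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Here $0\le\ve\le\rho^2$ and $-\gamma\le c_1\le0$. Let $c_0=\ve(1-\rho^2)/(1+\ve)\ge0$. We claim that
\begin{equation}\label{tangents}
\frac{F_+}{F}\le\rho^2+c_1\tau,\qquad \frac{\|x_+\|^2}{\|x\|^2}\le\rho^2+c_0\tau.
\end{equation}
For $b\le0$, the first inequality is \eqref{linF}. For $b>0$, it follows from \eqref{stepA} and $\tau\le1+b$, because
\begin{equation*}
\ve-\gamma b\le\ve+c_1b=\rho^2+c_1(1+b)\le\rho^2+c_1\tau.
\end{equation*}

For the second inequality, note that $1+\ve-\tau=(L+\mu)\alpha-\gamma>0$. The numbers $1+\ve-\tau$ and $1+\ve-\ve\tau$ have sum $(1+\ve)(2-\tau)$, and the square of this sum is at least four times their product. Therefore
\begin{align*}
D&=1-(1-\rho^2)\frac{(1+\ve)(2-\tau)^2}{4(1+\ve-\tau)}\\
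&\le1-(1-\rho^2)\frac{1+\ve-\ve\tau}{1+\ve}=\rho^2+c_0\tau.
\end{align*}
If $b>D$, then $b>0$, so $\tau>0$ and $b\le\ve\le\rho^2+c_0\tau$. Lemma \ref{lemstep}(iii) now gives \eqref{tangents}.

Since $1-\theta=(1+\ve)(\rho^2-\ve)/(\rho^2-\ve^2)$, we have $\theta\in[0,1]$ and $(1-\theta)c_0+\theta c_1=0$. The weighted arithmetic--geometric mean inequality yields
\begin{equation*}
\frac{V_{k+1}}{V_k}\le(1-\theta)(\rho^2+c_0\tau)+\theta(\rho^2+c_1\tau)=\rho^2.
\end{equation*}
Finally, \eqref{large} follows from $\mu\|x_j\|^2\le2f_j\le L\|x_j\|^2$ for $j=0$ and $j=k$. \qed
\end{proof}

\begin{remark}
For fixed $\gamma$, we have $\kappa^\theta=1+O(\kappa^{-1}\log\kappa)$ as $\kappa\to\infty$. In view of Theorem \ref{thlower}(iii), the worst-case squared distance is thus known up to this factor for all $k$ simultaneously. For $\gamma=\frac12$, the theorem applies when $\kappa\ge3+2\sqrt2$, with $\theta=8\kappa/((\kappa-3)(3\kappa-1))$. At $\kappa=100$ this gives $\kappa^\theta<1.14$.
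\end{remark}

\subsection{The Polyak stepsize with $0<\gamma<1-\rho^2$}
For smaller $\gamma$ we work with the function value and the gradient norm. We show that each step contracts a combination $wF+G$ whose weight $w$ depends on the current stepsize. Because this dependence is monotone, the resulting inequalities can be merged into one Lyapunov function.

\begin{theorem}\label{thsmall}
Let $0<\gamma<1-\rho^2$ and let $R=R(\gamma)$ be given by \eqref{defR}. There is a function $\Psi:[\mu,L]\to[1,\kappa]$ such that, for every $f\in\FF$, the iterates \eqref{method} satisfy
\begin{equation}\label{lyap}
(f_{k+1}-f_*)\,\Psi\!\left(\frac{\gamma}{\alpha_{k+1}}\right)\le R\,(f_k-f_*)\,\Psi\!\left(\frac{\gamma}{\alpha_k}\right)
\end{equation}
whenever $x_{k+1}\ne x_*$. Consequently, $f_k-f_*\le\kappa R^k(f_0-f_*)$ for all $k$.
\end{theorem}
\begin{proof}
Here $c_1>0$. Let $r=\sqrt R$. We first check that
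\begin{equation}\label{rfacts}
r\ge\rho,\qquad \chi(r)\ge0,\qquad r>\ve.
\end{equation}
For $\gamma<\gamma_0$, this follows from Lemma \ref{lemphi} and $r\ge r_1>\ve$. For $\gamma\ge\gamma_0$ we have $r=\rho$, and $\sigma<\rho$ gives
\begin{equation*}
\chi(\rho)=\gamma\left(1+\rho-\sigma(1-\rho)\right)-(1-\rho^2)\ge\gamma(1+\rho^2)-(1-\rho^2)\ge0.
\end{equation*}
So again $r\ge r_1>\ve$.

For $\alpha\in[\gamma/L,\gamma/\mu]$, define $w(\alpha)=\max\{\bar w,w_0(\alpha)\}$, where
\begin{equation*}
\bar w=\max\left\{0,\frac{(L+\mu)c_2}{2c_1}\right\},\qquad
w_0(\alpha)=\begin{cases}
\dfrac{rM}{r-b}, & b\ge0,\\[3mm]
\dfrac\tau\alpha=\dfrac2\alpha-L-\mu, & b\le0.
\end{cases}
\end{equation*}
Note that $r-b\ge r-\ve>0$, and that both expressions for $w_0$ equal $M$ at $b=0$. Hence $w$ is continuous, nonnegative and nonincreasing in $\alpha$. We claim that, with $w=w(\alpha_k)$,
\begin{equation}\label{claim}
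wF_++G_+\le R\,(wF+G).
\end{equation}

\textbf{Case 1}: $b\ge0$. The identity
\begin{equation*}
\|g_+-bg\|^2=\frac{r-b}{r}(G_+-rbG)+\frac br\|g_+-rg\|^2
\end{equation*}
and $w\ge w_0$ show that $\frac wM\|g_+-bg\|^2\ge G_+-rbG$. By \eqref{stepA},
\begin{equation*}
wF_++G_+\le w(\ve-\gamma b)F+rbG.
\end{equation*}
Since $\alpha G=\gamma F$, it suffices to prove
\begin{equation}\label{scalar}
w\alpha(\ve-\gamma b-r^2)\le\gamma r(r-b).
\end{equation}

Suppose first that $w=w_0$. From $\chi(r)\ge0$ we get $\ve-\gamma b-r^2\le\gamma(r-b-\sigma(1-r))$. Together with \eqref{elem} and $L\alpha=1-b$, this gives
\begin{equation*}
M\alpha(\ve-\gamma b-r^2)\le\frac{4\gamma\,\sigma(1-b)\left(r-b-\sigma(1-r)\right)}{(1+\sigma)^2}\le\gamma(r-b)^2.
\end{equation*}
The last step holds because $\sigma(1-b)$ and $r-b-\sigma(1-r)$ have sum $(1+\sigma)(r-b)$. Multiplying by $r/(r-b)$ gives \eqref{scalar}.

Suppose next that $w=\bar w>w_0$. Then $c_2>0$, so $r=\rho$ and $c_1<\gamma\rho^2<\gamma\rho$. Using also $\alpha\le1/L$, we have
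\begin{equation*}
\ve-\gamma b-\rho^2=c_1-\gamma b\le\frac{c_1(\rho-b)}{\rho},\qquad
\bar w\alpha c_1\le\frac{L+\mu}{2L}\,c_2\le\gamma\rho^2.
\end{equation*}
These two inequalities imply \eqref{scalar}.

\textbf{Case 2}: $b<0$. If $\gamma<\gamma_0$ and $\tau\ge0$, then $w=\tau/\alpha$. By \eqref{stepB} and Lemma \ref{lemphi},
\begin{equation*}
\alpha(wF_++G_+)\le\phi(\alpha)(\tau+\gamma)F\le r_2^2\,\alpha(wF+G),
\end{equation*}
which gives \eqref{claim}. In all other situations, we multiply \eqref{linF} by $\alpha w-\tau\ge0$ and add \eqref{linB} to get
\begin{equation*}
\alpha\left[wF_++G_+-\rho^2(wF+G)\right]\le EF,\qquad E=\tau\left[(\alpha w-\tau)c_1-c_2\right].
\end{equation*}
As $R\ge\rho^2$, it is enough to show that $E\le0$. There are three possibilities.
\begin{itemize}
\item If $\gamma<\gamma_0$ and $\tau<0$, then $w=0$ and $c_2<0$. So $E=-c_1\tau^2-c_2\tau<0$.
\item If $\gamma\ge\gamma_0$ and $w=\tau/\alpha$, then $\tau\ge0$ and $c_2\ge0$. So $E=-c_2\tau\le0$.
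\item If $\gamma\ge\gamma_0$ and $w=\bar w$, then $\alpha wc_1=(1-\tau/2)c_2$. So $E=-(c_1+c_2/2)\tau^2\le0$.
\end{itemize}
This proves \eqref{claim}.

It remains to merge these inequalities. For $z\in[\mu,L]$, put $\omega(z)=w(\gamma/z)$ and
\begin{equation*}
\Psi(z)=\exp\int_\mu^z\frac{d\xi}{\xi+\omega(\xi)}.
\end{equation*}
Since $\omega\ge0$, we have $1\le\Psi\le\kappa$. Let $z=G/F=\gamma/\alpha_k$ and $z_+=G_+/F_+=\gamma/\alpha_{k+1}$. The function $\omega$ is nondecreasing. Therefore, whether $z_+\ge z$ or $z_+<z$,
\begin{equation*}
\log\frac{\Psi(z_+)}{\Psi(z)}=\int_z^{z_+}\frac{d\xi}{\xi+\omega(\xi)}\le\int_z^{z_+}\frac{d\xi}{\xi+\omega(z)}=\log\frac{z_++w}{z+w}.
\end{equation*}
Inequality \eqref{claim} reads $F_+(z_++w)\le RF(z+w)$, and \eqref{lyap} follows. Iterating \eqref{lyap} and using $1\le\Psi\le\kappa$ gives the last assertion. \qed
\end{proof}

\subsection{A single step and the Polyak stepsize with $\gamma>1$}
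The next theorem gives the exact contraction factor of one step for every $\gamma$ for which the method converges on all of $\FF$. Let
\begin{equation*}
\gamma_2=\frac{2}{1+\sigma}=1+\sqrt{\frac\mu L}.
\end{equation*}

\begin{theorem}\label{thone}
If $0<\gamma\le\gamma_2$ and $f\in\FF$, then the iterates \eqref{method} satisfy
\begin{equation}\label{onestep}
\|x_{k+1}-x_*\|^2\le\max\left\{H(\gamma),\,(|1-\gamma|+\gamma\sigma)^2\right\}\|x_k-x_*\|^2,
\end{equation}
and equality occurs for some $f$ and $x_k\ne x_*$. The method converges for all $f\in\FF$ and all $x_0$ if and only if $\gamma<\gamma_2$.
\end{theorem}
\begin{proof}
Let $y=F/(g\tr x)$. By \eqref{pq},
\begin{align*}
M^2(s+t)&=2\left((L+\mu)g\tr x-\mu L\|x\|^2-G\right),\\
M^2|s-t|&=2M|1-y|\,g\tr x.
\end{align*}
Since $s+t\ge|s-t|$ and $\mu L\|x\|^2+G\ge2\sqrt{\mu L}\,\|x\|\|g\|$, we obtain
\begin{equation*}
\sqrt{1-\rho^2}\,\|x\|\|g\|\le(1-\rho|1-y|)\,g\tr x.
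\end{equation*}
The Cauchy--Schwarz inequality and \eqref{elem} now give $|1-y|\le\sigma$. In particular, $0<\gamma y\le2$. As $\alpha=\gamma y\,g\tr x/G$, we have
\begin{equation*}
1-\frac{\|x_+\|^2}{\|x\|^2}=\gamma y(2-\gamma y)\frac{(g\tr x)^2}{\|x\|^2G}\ge h(y)^2,\qquad
h(y)=\frac{\sqrt{(1-\rho^2)\gamma y(2-\gamma y)}}{1-\rho|1-y|}.
\end{equation*}
On each of $[1-\sigma,1]$ and $[1,1+\sigma]$, $h$ is a nonnegative concave function divided by a positive affine function. It is therefore quasiconcave there and takes its minimum at an endpoint. The values
\begin{equation*}
1-h(1)^2=H(\gamma),\qquad 1-h(1\pm\sigma)^2=(\ve\mp\gamma\sigma)^2
\end{equation*}
prove \eqref{onestep}.

As observed in \cite{huang}, the factor $H(\gamma)$ occurs for the quadratic with Hessian $\mathrm{diag}\{\mu,L\}$ at $x=(\mu^{-1/2},L^{-1/2})\tr$. For the other factor, let $\{\ell_1,\ell_2\}=\{\mu,L\}$ and
\begin{equation}\label{twopiece}
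f(x)=\frac{\ell_1}{2}x^2+\frac{\ell_2-\ell_1}{2}\max\{|x|-1,0\}^2,\qquad x\in\mathbb{R}.
\end{equation}
In one dimension, $x_+=(1-\gamma y)x$. At $\hat x=1+\sqrt{\ell_1/\ell_2}$ we have $f(\hat x)=\ell_1\hat x$ and $f'(\hat x)=\ell_1+\sqrt{\ell_1\ell_2}$. Thus $y=1+\sigma$ if $\ell_1=L$, and $y=1-\sigma$ if $\ell_1=\mu$. Hence \eqref{onestep} is sharp.

For $\gamma<\gamma_2$, the factor in \eqref{onestep} is less than one. For $\gamma_2\le\gamma\le2$, take $\ell_1=L$ in \eqref{twopiece}. As $x$ moves from $1$ to $\hat x$, $y$ moves continuously from $1$ to $1+\sigma$. So $\gamma y=2$ at some $x_0$, and then $x_k=(-1)^kx_0$. For $\gamma>2$, the method diverges on $f(x)=\frac\mu2x^2$. \qed
\end{proof}

\begin{remark}\label{remhq}
For $\gamma\in(0,1]$, Theorem \ref{thone} shows that \eqref{hq} holds on all of $\FF$ if and only if
\begin{equation*}
2(1-\gamma)\sigma+\gamma\sigma^2\le(2-\gamma)\rho^2.
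\end{equation*}
This is true when $\gamma=1$. It is also true when $\sigma\le\rho^2$, and hence when $\kappa\ge4$. It fails for $\mu=1$, $L=2$ and $\gamma=\frac12$. Indeed, on \eqref{twopiece} with $\ell_1=1$, the point $x_0=1+1/\sqrt2$ is mapped to $x_1=1$, and
\begin{equation*}
x_1^2/x_0^2=6-4\sqrt2>1/3=H(1/2).
\end{equation*}
The discrepancy comes from the second case of the proof of \cite[Theorem 3]{huang}. There an inequality is divided by the coefficient of $\|x_{k+1}-x_*\|^2$, but the term in $f_k-f_*$ is not rescaled.
\end{remark}

\subsection{The exact rate}
We can now combine the upper and lower bounds. Observe that $\gamma_1>1$ because $\rho>\sigma$, and that
\begin{equation}\label{window}
\gamma_2-\gamma_1=\frac{2\sigma(1-\rho^2)}{(1+\sigma)(\sigma^2+2\sigma+\rho^2)}>0.
\end{equation}

\begin{theorem}\label{thmain}
Let $0<\mu<L$ and $0<\gamma\le\gamma_1$, and let $R(\gamma)$ be given by \eqref{defR}. For every $n$, every $f\in\FF$ on $\mathbb{R}^n$ and every $x_0$, the iterates \eqref{method} satisfy
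\begin{equation}\label{main}
f_k-f_*\le\kappa R(\gamma)^k(f_0-f_*),\qquad \|x_k-x_*\|^2\le\kappa^2R(\gamma)^k\|x_0-x_*\|^2
\end{equation}
for all $k\ge0$. Conversely, for every $n\ge2$ there are $f\in\FF$ and $x_0\ne x_*$ such that, for all $k\ge0$,
\begin{equation*}
f_k-f_*=R(\gamma)^k(f_0-f_*),\qquad \|x_k-x_*\|^2=R(\gamma)^k\|x_0-x_*\|^2.
\end{equation*}
\end{theorem}
\begin{proof}
The first inequality in \eqref{main} is Theorem \ref{thsmall} for $\gamma<1-\rho^2$. For $1-\rho^2\le\gamma\le1$ it follows from Theorem \ref{thlarge}, since $\gamma_0<1-\rho^2$. For $\gamma>1$, the maximum in \eqref{onestep} equals $H(\gamma)$ exactly when
\begin{equation*}
(2-\gamma)(1-\rho^2)\le(1+\sigma)\left(2-\gamma(1+\sigma)\right),
\end{equation*}
that is, when $\gamma\le\gamma_1$. In this range $f_k\le\frac L2H(\gamma)^k\|x_0\|^2\le\kappa H(\gamma)^kf_0$. The second inequality in \eqref{main} follows from the first and $\mu\|x\|^2\le2f(x)\le L\|x\|^2$. The converse is Theorem \ref{thlower}. \qed
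\end{proof}

\begin{corollary}\label{corbest}
Let $\gamma>0$. There is a constant $C$ such that $f_k-f_*\le C\rho^{2k}(f_0-f_*)$ for all $f\in\FF$, $x_0$ and $k$ if and only if
\begin{equation*}
\frac{2\mu L}{L^2+\mu^2}\le\gamma\le1.
\end{equation*}
For $\gamma=\frac12$, this condition is $\kappa\ge2+\sqrt3$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{thmain}. By Theorem \ref{thlower} and Lemma \ref{lemphi}, a factor larger than $\rho^2$ is attainable when $\gamma<\gamma_0$ or $1<\gamma<2$. By Theorem \ref{thone}, convergence can fail when $\gamma\ge2$. \qed
\end{proof}

\begin{remark}
Both terms in the first line of \eqref{defR} are needed. For $\gamma=\frac12$, the pair $(r_1^2,r_2^2)$ is approximately $(0.292,0.289)$ at $\kappa=3$ and $(0.297,0.314)$ at $\kappa=3.5$.
\end{remark}

\section{Concluding remarks}\label{sec4}
We have found the worst-case linear rate of the gradient method with the Polyak stepsize on $\FF$ for every $\gamma\in(0,\gamma_1]$, a range that contains $(0,1]$. The analysis of one step singles out $\gamma=1$ as the best parameter. Over many steps, all $\gamma\in[\gamma_0,1]$ have the same rate, because a step that is slow in one error measure is fast in another. For $1<\gamma\le\gamma_1$ there is no such compensation, and the worst single step can be repeated forever.

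Two questions remain. First, the best constants in front of $R(\gamma)^k$ in \eqref{main} are not determined here. Second, for $\gamma_1<\gamma<\gamma_2$, Theorems \ref{thlower} and \ref{thone} only place the rate between $H(\gamma)$ and $(\gamma(1+\sigma)-1)^2$. By \eqref{window}, the length of this interval of parameters is asymptotic to $1/\kappa$.

Finally, our results concern the worst case. On quadratics, shortened steps can destabilize the zigzag and often converge much faster, as studied in \cite[Chapter 7]{pronzato} for steepest descent and in \cite{he} for the Polyak stepsize. Corollary \ref{corbest} shows that choosing $\gamma\in[\gamma_0,1)$ for this purpose does not worsen the worst-case rate on $\FF$.

\end{document}
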